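\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\allowdisplaybreaks

\begin{document}
\title{Penalized and Constrained Student-$t$ Likelihood for Sparse Precision Matrices: Sharp Exponents and Existence Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the Student-$t$ likelihood, with fixed degrees of freedom $\nu$, estimates a sparse precision matrix from $n$ elliptical observations with known centre in dimension $p\gg\sqrt n$. Error is measured in operator norm, up to scale. Suppose the matrix is well conditioned and has of order $p$ disjoint edges of constant strength, and $\log p=o(n)$. When $p\ge n$, every global optimizer of the penalized likelihood has error at least of order $n^{-1/4}$. This holds for every tuning of every norm penalty that is invariant under permutations and sign changes of the variables. For the $\gamma$th power of such a norm, $\gamma\ge1$, and all $p\gg\sqrt n$, the bound is $n^{-1/2}\{\min(n,p)/\sqrt n\}^{1/(1+\gamma)}$. Under bounded degree, irrepresentability, a radial moment condition and $\log p=o(n^{1/5})$, powers of the $\ell_1$ norm attain these bounds up to a factor $(\log p)^{3/4}$, while an $\ell_1$ \emph{constraint} attains the minimax rate $\sqrt{\log p/n}$. If in addition all edges are much larger than this rate, the constrained estimator agrees to first order with a suitably tuned spatial-sign graphical lasso. Finally, on any connected graph the unpenalized likelihood is unbounded when $n<(p+\nu)/(1+\nu)$, and we find the existence threshold of every decomposable graph.
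\end{abstract}

\section{Introduction}

For Gaussian data, sparse precision matrices are usually estimated by the graphical lasso \citep{yuan,friedman} or by CLIME \citep{clime}. The optimal operator norm rate for well-conditioned matrices of bounded degree is $\sqrt{\log p/n}$ \citep{clz}, and the graphical lasso reaches it under an irrepresentability condition \citep{rwry}. In that setting penalized likelihood is both the natural method and an optimal one.

For heavy-tailed elliptical data there are two approaches. The first keeps the Gaussian program and changes its input. \citet{lufeng} use the spatial-sign covariance matrix, which is nearly proportional to the covariance matrix when $p$ is large. They obtain the rate $\sqrt{\log p/n}+p^{-1/2}$ for the resulting estimators, SCLIME and SGLASSO; see also \citet[Section 3.7]{feng}. The second approach changes the likelihood. Its standard representative is the tlasso of \citet{fd}, which maximizes a multivariate $t$ likelihood with an $\ell_1$ penalty. Spatial signs discard the lengths of the observations, so one would expect a correctly specified likelihood to be at least as accurate, provided that its global maximum could be found.

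To our knowledge, no rate in growing dimension has been published for that maximum. \citet{fd} point out that their EM algorithm need not find it, and \citet{hirose} study the effect of outliers on the estimating equation. Likelihood theory for a given elliptical graphical model was developed in fixed dimension by \citet{vf} and \citet{vt}. Work on regularized M-estimators of scatter treats existence and computation \citep{ollila,yi}.

We show that the expectation above is false, and we identify the likelihood estimator that does match the spatial-sign method. Throughout, the centre is known, the eigenvalues are bounded above and below, and error is measured in operator norm up to scale. For $p\ge n$ and fixed degrees of freedom, the best errors of global optimizers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}\hline
Regularizer & Lower bound & Upper bound with the $\ell_1$ norm\\\hline
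norm penalty & $n^{-1/4}$ & $(\log p/n)^{1/4}$\\
$\gamma$th power of a norm, $\gamma\ge1$ & $n^{-\gamma/(2+2\gamma)}$ & $(\log p/n)^{\gamma/(2+2\gamma)}$\\
norm constraint & $(\log p/n)^{1/2}$ (minimax) & $(\log p/n)^{1/2}$\\\hline
\end{tabular}
\end{center}
The first two lower bounds (Theorem \ref{lower}) hold at every precision matrix with of order $p$ disjoint strong edges, provided $\log p=o(n)$. They hold simultaneously for all tunings of all norms that are invariant under permutations and sign changes of the variables. The upper bounds (Theorem \ref{upper}) assume bounded degree, irrepresentability, a radial moment condition and $\log p=o(n^{1/5})$. Both theorems cover all $p\gg\sqrt n$, and they show that the tlasso loses a power of $n$ as soon as $p\ge n^{1/2+\delta}$ for some $\delta>0$.

A heuristic calculation explains the first row. Write the argument of the likelihood as $cV$, with scale $c$ and shape $V$, and let $N=\|V\|_1/p$. In high dimension the $t$ loss per coordinate depends on a large $c$ mainly through a term of order $1/c$. Minimizing $1/c+\lambda cN$ gives $2\sqrt{\lambda N}$, so the penalty acts on the shape through its square root. A shape with $N\approx\sqrt n$ can lower the loss by a constant by fitting noise. Excluding it requires $\lambda\gtrsim n^{-1/2}$, and the bias is then $\sqrt\lambda\gtrsim n^{-1/4}$. Under a constraint $cN\le B$, the term $1/c=N/B$ remains linear in $N$, and this loss disappears.

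We give two applications. When the edges are strong enough to be detected, the constrained estimator and SGLASSO differ by less than their rate of convergence (Theorem \ref{graph}). This gives the spatial-sign method a likelihood interpretation. We then consider maximum likelihood on a given graph. The Gaussian estimator exists on a tree with two observations, and its threshold for other graphs has been studied in depth \citep{buhl,uhler,gross}. For the $t$ model, every connected graph needs a number of observations proportional to $p$. Theorem \ref{exist} gives the threshold for decomposable graphs; the complete graph goes back to \citet{kent}.

Several earlier ideas are related. \citet{zwj} prove slow-rate lower bounds for a class of penalized regression estimators, using specially constructed designs and bad local minima. Here the model is well conditioned and the bad point is the global optimum. \citet{stadler} discuss the interaction of an $\ell_1$ penalty with an unknown scale, and \citet{lw} use $\ell_1$ side constraints for nonconvex losses. Our upper bound uses Maurey's sampling argument \citep{pisier} and ends with the primal-dual witness argument of \citet{rwry}.

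Section 2 defines the estimators and states the rates. Section 3 contains the applications and Section 4 concludes. The proofs are in the Appendix.

{\it Notations}: For a matrix $Q$, the norms $\|Q\|_1$ and $\|Q\|_\infty$ are entrywise, $\|Q\|_{L_\infty}$ is the largest absolute row sum, and $\|Q\|_{\op}$ and $\|Q\|_F$ are the operator and Frobenius norms. We write $\langle Q,Q'\rangle=\tr(Q^\top Q')$, and $\diag Q$ for the diagonal part of $Q$. For numbers $b_1,\dots,b_n$, their average is $\bar b$. We set $m=\min(n,p)$, $\ell=\log p$ and $\tau=\sqrt{\ell/n}$. Limits are taken as $n\to\infty$ with $p=p_n$.

\section{Method}
\subsection{Setting}

We observe
\begin{equation}\label{model}
X_i=\sqrt{t_i}\,y_i,\qquad y_i=\sqrt p\,\Sigma^{1/2}u_i,\qquad i=1,\dots,n.
\end{equation}
Here the $u_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, and the vector of radial variables $t_i>0$ is independent of them. We normalize $\tr\Sigma=p$ and call $\Omega=(\omega_{jk})=\Sigma^{-1}$ the precision matrix. The multivariate $t_\nu$ distribution corresponds to independent $t_i$ proportional to $F_{p,\nu}$ variables. The graph and the partial correlations do not depend on the scale of $\Omega$, so we use the loss
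\[
\err(K)=\inf_{c>0}\|K/c-\Omega\|_{\op}.
\]
A lower bound for this loss applies to every rescaling of an estimator.

\subsection{Estimators}

Let $\Theta$ be the inverse scatter parameter of a centred $t_\nu$ density, and put $K=p\Theta/\nu$. Up to an additive constant, $-2/(np)$ times the log-likelihood is
\begin{equation}\label{loss}
F(K)=\frac{1+\eta}{n}\sum_{i=1}^n\log\{1+q_i(K)\}-\frac1p\log\det K,
\qquad q_i(K)=\frac{X_i^\top KX_i}{p},\qquad \eta=\frac\nu p .
\end{equation}
We study global minimizers of $F+R$ over $K\succ0$. The data may follow this $t$ distribution, but they need not.

For $1\le\gamma<\infty$, let $\mathcal R_\gamma$ be the set of convex functions $R$ from the symmetric matrices to $[0,\infty)$ such that
\[
R(0)=0,\qquad R(\pm PKP^\top)=R(K),\qquad R(sK)\le s^\gamma R(K)
\]
for all signed permutation matrices $P$ and all $s\ge1$. The class $\mathcal R_1$ consists of the invariant seminorms. It contains the tlasso penalty $\lambda\|K\|_1$ and its off-diagonal version, as well as sorted $\ell_1$ norms, row-group norms and Schatten norms. Their $\gamma$th powers lie in $\mathcal R_\gamma$. We also consider \emph{entrywise convex} penalties
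\[
R(K)=\sum_j\phi_0(|K_{jj}|)+\sum_{j\ne k}\phi_1(|K_{jk}|),
\]
where $\phi_0,\phi_1:[0,\infty)\to[0,\infty)$ are convex and vanish at zero. The elastic net is an example.

For the upper bounds we use, with a tuning parameter $\varepsilon>0$,
\begin{equation}\label{pen}
R_{\gamma,\varepsilon}(K)=\varepsilon\left(\frac{\varepsilon\|K\|_1}{p}\right)^{\gamma}\quad(1\le\gamma<\infty),
\qquad
R_{\infty,\varepsilon}(K)=\begin{cases}0,&\|K\|_1\le p/\varepsilon,\\ \infty,&\text{otherwise}.\end{cases}
\end{equation}
Thus $\gamma=1$ gives the tlasso and $\gamma=\infty$ gives the constrained maximum likelihood estimator. Minimizers exist for these penalties, because $F(K)\ge-p^{-1}\log\det K$ makes the sublevel sets of $F+R_{\gamma,\varepsilon}$ compact.

With known centre, the SGLASSO of \citet{lufeng} is
\[
\hat V_{SG}(\lambda)=\arg\min_{V\succ0}\ \tr(p\hat SV)-\log\det V+\lambda\|V\|_1,
\qquad \hat S=\avg\frac{X_iX_i^\top}{\|X_i\|_2^2}.
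\]

\subsection{Theoretical Results}

The constants $M\ge1$, $\theta>0$, $d\ge1$ and $\alpha\in(0,1]$ below do not depend on $n$.

\begin{assumption}[Eigenvalues]\label{eig}
The eigenvalues of $\Omega$ lie in $[1/M,M]$.
\end{assumption}
\begin{assumption}[Nontrivial graph]\label{match}
There are at least $\theta p$ disjoint pairs $\{j,k\}$, $j\ne k$, with $|\omega_{jk}|\ge\theta$.
\end{assumption}
\begin{assumption}[Sparsity and irrepresentability]\label{irr}
Each row of $\Omega$ has at most $d$ nonzero entries. With $S=\{(j,k):\omega_{jk}\ne0\}$ and $\Gamma=\Sigma\otimes\Sigma$,
\[
\|(\Gamma_{SS})^{-1}\|_{L_\infty}\le M,\qquad \|\Gamma_{S^cS}(\Gamma_{SS})^{-1}\|_{L_\infty}\le1-\alpha .
\]
\end{assumption}
\begin{assumption}[Radii]\label{rad}
With probability tending to one, $n^{-1}\sum_i(t_i+t_i^{-1})\le M$.
\end{assumption}

Assumptions \ref{eig} and \ref{match} hold for Models I and III in the simulations of \citet{lufeng}. Assumption \ref{irr} comes from \citet{rwry}. All three hold, for example, when $\Omega$ is block diagonal with a fixed nondiagonal $2\times2$ block repeated. Assumption \ref{rad} holds for $t$ distributions with more than two degrees of freedom, by the weak law of large numbers. Define
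\[
r_\gamma=\frac1{\sqrt n}\left(\frac m{\sqrt n}\right)^{1/(1+\gamma)},\qquad
r_\gamma^{+}=\tau\left(\frac\Lambda\tau\right)^{1/(1+\gamma)},\qquad
\Lambda=\min\left(1,\frac{p\ell}n\right),
\]
with $r_\infty^+=\tau$. For large $p$ we have $r_\gamma\le r_\gamma^+\le\ell^{3/4}r_\gamma$.

\begin{theorem}\label{lower}
Suppose Assumptions \ref{eig} and \ref{match} hold, $p/\sqrt n\to\infty$ and $\log p=o(n)$. There is $\kappa>0$, depending only on $M$ and $\theta$, such that the following holds with probability tending to one. For every $\gamma\in[1,\infty)$, every $R\in\mathcal R_\gamma$ and every $0<\nu\le\kappa p\,r_\gamma$, every global minimizer $\hat K$ of $F+R$ satisfies
\[
\err(\hat K)\ge\kappa\, r_\gamma .
\]
The statement for $\gamma=1$ also holds for every entrywise convex penalty.
\end{theorem}

The proof is in Appendix A. The event in the theorem involves only $u_1,\dots,u_n$, so the radial law is arbitrary. The penalty may be chosen after seeing both the data and $\Omega$. Since $p\,r_\gamma\to\infty$, every fixed $\nu$ is covered.

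\begin{theorem}\label{upper}
Fix $\nu>0$ and $\gamma\in[1,\infty]$. Suppose Assumptions \ref{eig}, \ref{irr} and \ref{rad} hold, $p\ge\sqrt n$ and $\log p=o(n^{1/5})$. There are $A_0$ and $C$, depending only on $M,d,\alpha,\nu,\gamma$, with the following property. Fix $A\ge A_0$ and let $\varepsilon=Ar_\gamma^+$. With probability tending to one, every global minimizer $\hat K$ of $F+R_{\gamma,\varepsilon}$ vanishes outside $S$ and satisfies
\[
\err(\hat K)\le C\varepsilon .
\]
\end{theorem}

The proof is in Appendix B. The rate $\tau$ obtained for $\gamma=\infty$ is minimax for $t$ data. To see this, apply Fano's inequality to the $p$ diagonal matrices $\Sigma\propto I+\delta e_je_j^\top$, with $\delta$ a small multiple of $\tau$. Their Kullback--Leibler divergences are $O(n\delta^2)$, because a $t$ sample can be generated from a Gaussian one.

The two theorems separate the penalized and constrained forms of one likelihood. For the convex Gaussian loss, these forms have the same solutions.

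\begin{corollary}\label{cor}
Suppose Assumptions \ref{eig}--\ref{rad} hold, $\nu$ is fixed, $p\ge n$ and $\log p=o(n^{1/5})$. With probability tending to one, the infimum of $\err(\hat K)$ over all $\lambda>0$ and all global minimizers of $F+\lambda\|\cdot\|_1$ lies between $\kappa n^{-1/4}$ and $C(\log p/n)^{1/4}$. The constrained estimator of Theorem \ref{upper} has error $O(\tau)$. It is a stationary point of $F+\lambda\|\cdot\|_1$ for some $\lambda>0$, and a global minimizer for no $\lambda$.
\end{corollary}

Stationarity is equation \eqref{kkt} below, whose multiplier is shown there to be positive. The other claims follow from the two theorems and $\tau=o(n^{-1/4})$.

\section{Application}
\subsection{Elliptical Graphical Model}

The zeros of $\Omega$ are the zero partial correlations, and they define the elliptical graphical model \citep{vf}. The estimators in \eqref{pen} recover this graph without a thresholding step.

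\begin{theorem}\label{graph}
In the setting of Theorem \ref{upper}, suppose that $\min_{(j,k)\in S}|\omega_{jk}|/r_\gamma^+\to\infty$. Then, with probability tending to one, every global minimizer $\hat K$ has the same signs and zeros as $\Omega$. If $\gamma=\infty$, there are moreover data-dependent numbers $c>0$ and $\lambda\asymp\tau$ such that
\[
\|\hat K/c-\hat V_{SG}(\lambda)\|_{\op}=o_P(\tau).
\]
\end{theorem}

The proof is in Appendix B. Under these conditions the convex SGLASSO path contains a first-order approximation to the global solution of the nonconvex constrained likelihood problem, for every fixed $\nu$.

\subsection{Maximum Likelihood on a Given Graph}

Shrinkage bias is often removed by refitting without a penalty on the selected graph. For the $t$ likelihood this step can fail even when the true graph is known. Let $\mathcal K_G$ be the set of positive definite matrices whose off-diagonal support lies in a graph $G$.

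If $G$ is decomposable, its vertices can be numbered so that the earlier neighbours of each vertex form a clique \citep{lauritzen}. Let $d_j$ be the number of earlier neighbours of $j$, and put $p_k=\#\{j:d_j\ge k\}$. When $G$ has at least one edge, define
\[
n_G=\max_{k\ge1:\ p_k>0}\ \frac{k(p+\nu)}{p+\nu-p_k}.
\]

\begin{theorem}\label{exist}
Let $\nu>0$ and $p\ge2$. Suppose that every square submatrix of the $n\times p$ data matrix is nonsingular, which holds almost surely under \eqref{model}.
\begin{enumerate}
\item[(i)] Let $G$ be decomposable with at least one edge. Then $F$ attains its minimum on $\mathcal K_G$ if $n>n_G$, and is unbounded below on $\mathcal K_G$ if $n<n_G$.
\item[(ii)] Let $G$ be any connected graph. Then $F$ attains its minimum on $\mathcal K_G$ if $n\ge p$, and is unbounded below on $\mathcal K_G$ if $n<(p+\nu)/(1+\nu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C; the boundary case $n=n_G$ is not decided. As an example, a $t_3$ model on a tree with $470$ vertices, the number of stocks studied by \citet{lufeng}, needs $119$ observations. The Gaussian model needs two.

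\section{Conclusion}

In high dimension the $t$ likelihood is nearly flat in the scale of the precision matrix. A dense estimate can therefore avoid most of a norm penalty by shrinking its scale. Under the assumptions of Corollary \ref{cor}, this reduces the best rate of the tlasso to the square root of the minimax rate, up to a logarithmic factor. An $\ell_1$ constraint restores the minimax rate, and for detectable edges it reproduces the spatial-sign estimator to first order.

Theorem \ref{lower} concerns global minimizers and the operator norm. It does not cover concave or adaptively weighted penalties, or the stationary point reached by a particular algorithm. Natural next questions are whether the EM algorithm finds the good stationary point of Corollary \ref{cor}, how the rates depend on a growing degree, and what changes when the centre is estimated jointly.

\section{Appendix}

We use the following standard facts \citep[Chapters 2--5]{vershynin}. For $u$ uniform on the sphere, $\sqrt p\,u$ has bounded sub-Gaussian norm. For symmetric $Q$, the centred variable $u^\top Qu-\tr Q/p$ has sub-Gaussian norm at most $C\|Q\|_{\op}/\sqrt p$. The fourth moments of $u$ give, for symmetric $Q$ and $Q'$,
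\begin{equation}\label{cov}
\mathrm{Cov}(u^\top Qu,u^\top Q'u)=\frac{2}{p(p+2)}\left\{\tr(QQ')-\frac{\tr Q\,\tr Q'}p\right\}.
\end{equation}
Also $y_i^\top\Omega y_i=p$ and $\E y_iy_i^\top=\Sigma$, and Assumption \ref{eig} gives $p/M\le\|y_i\|_2^2\le Mp$. Put
\[
W=\avg y_iy_i^\top-\Sigma .
\]
For a given $\hat K\succ0$, let $a_i=1/\{1+q_i(\hat K)\}$. Differentiating \eqref{loss} gives
\begin{equation}\label{grad}
p\nabla F(\hat K)=\frac{1+\eta}n\sum_{i=1}^na_iX_iX_i^\top-\hat K^{-1},
\qquad
\xi:=-\langle\nabla F(\hat K),\hat K\rangle=1-(1+\eta)(1-\bar a).
\end{equation}
In particular $\bar a-\eta\le\xi\le\bar a\le1$. In Appendices A and B, $n$ is sufficiently large and $C$ may change from line to line.

\subsection{Appendix A: Lower Bound Proofs}

Here $C$ depends only on $M$ and $\theta$. Let $z_i=y_i^\top(\diag\Omega)y_i/p$ and $\chi=\E z_i$. Partition the coordinates into blocks of sizes between $m/3$ and $m$, with a single block if $p\le n$. Let $W^\circ$ keep the off-diagonal entries of $W$ within blocks and be zero elsewhere.

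\begin{lemma}\label{random}
Under the conditions of Theorem \ref{lower}, $\chi\ge1+2\theta^3/M^2$. With probability tending to one,
\[
\max_i|z_i-\chi|\le p^{-1/4},\quad |\bar z-\chi|\le p^{-1/4}n^{-1/2},\quad
\|W^\circ\|_{\op}\le C\sqrt{\frac mn},\quad \|W^\circ\|_F^2\ge\frac{pm}{Cn}.
\]
\end{lemma}
\begin{proof}
We have $\chi=p^{-1}\sum_j\omega_{jj}\Sigma_{jj}$, and $\omega_{jj}\Sigma_{jj}\ge1$ for every $j$. For a pair $I=\{j,k\}$ in Assumption \ref{match}, the inequality $\Sigma_{II}\succeq(\Omega_{II})^{-1}$ gives $\omega_{jj}\Sigma_{jj}\ge1+\theta^2/M^2$. This proves the first claim. The bounds on $z_i$ and $\bar z$ follow from sub-Gaussian concentration and Chebyshev's inequality, since $n\le p^2$.

For each block $I$, we have $\|W_{II}\|_{\op}\le C\sqrt{m/n}$ with probability at least $1-2e^{-m}$ \citep[Theorem 4.6.1]{vershynin}. If there is more than one block, then $m=n\gg\log p$, so a union bound applies. Removing the diagonal at most doubles the operator norm.

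For the last bound, let $\zeta_i$ be the block-diagonal part of $y_iy_i^\top-\Sigma$. There are at most $3p/m$ blocks, so $\sum_I\|y_{i,I}\|_2^4\ge pm/(3M^2)$. As $\|\Sigma\|_F\le M\sqrt p$ and $m\to\infty$, this gives $\|\zeta_i\|_F^2\ge pm/C$. By \eqref{cov},
\[
\E\langle\zeta_1,\zeta_2\rangle^2\le2M^2\,\E\|\zeta_2\|_F^2\le Cpm .
\]
The variables $\langle\zeta_i,\zeta_l\rangle$, $i<l$, are centred and uncorrelated. Hence
\[
\Big\|\avg\zeta_i\Big\|_F^2\ge\frac{pm}{Cn}-O_P\Big(\frac{\sqrt{pm}}n\Big).
\]
The diagonal contributes only $\sum_jW_{jj}^2=O_P(p/n)$ to the left side.
\end{proof}

\begin{lemma}\label{hull}
Let $V$ be symmetric, with $|V_{jk}|\ge\theta/2$ on at least $\theta p$ disjoint pairs. Let $\mathcal C$ be the convex hull of the matrices $\pm PVP^\top$, where $P$ ranges over signed permutations. Then every symmetric $H$ with zero diagonal belongs to $3\theta^{-2}\|H\|_{L_\infty}\,\mathcal C$.
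\end{lemma}
\begin{proof}
Assign a number $s_{jk}\in[-1,1]$ to each of the given pairs. Choose random signs of mean zero, with correlation $s_{jk}$ within each pair and independent otherwise, and let $P$ be their diagonal matrix. Then $\E PVP\in\mathcal C$ has the diagonal of $V$, the entries $s_{jk}V_{jk}$ on the pairs, and zeros elsewhere. Half the difference of the matrices obtained from $s$ and $-s$ also lies in $\mathcal C$, and its diagonal vanishes.

After a permutation, it follows that $(\theta/2)J\in\mathcal C$ whenever $J$ is the signed adjacency matrix of a matching with at most $\lceil\theta p\rceil$ edges. Any matching splits into at most $\lceil1/(2\theta)\rceil\le1/\theta$ such pieces. So every signed matching lies in $2\theta^{-2}\mathcal C$.

For $H\ne0$, the matrix with entries $|H_{jk}|/\|H\|_{L_\infty}$ is doubly substochastic. It is therefore a convex combination of partial permutation matrices $\Pi$ \citep{mirsky}, and by symmetry also of the matrices $(\Pi+\Pi^\top)/2$. Each $\Pi+\Pi^\top$ describes a loopless multigraph of degree at most two, so it is a sum of three matchings. Restoring the signs of $H$ finishes the proof.
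\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}
\begin{proof}
Work on the event of Lemma \ref{random} and take $\kappa\le1$. Suppose that $\hat K=cV$ is a global minimizer with $e:=\|V-\Omega\|_{\op}<\kappa r_\gamma$. We have $\eta\le\kappa r_\gamma$ and
\[
n^{-1/2}\le r_\gamma\le r_1=n^{-1/4}\sqrt{m/n}.
\]
All $o(\cdot)$ terms below are uniform in $\gamma$, $R$ and $\nu$. Put $x_i=y_i^\top Vy_i/p=1+O(e)$. Since $q_i(\hat K)=ct_ix_i$, equation \eqref{grad} becomes
\begin{equation}\label{grad2}
pc\,\nabla F(\hat K)=\frac{1+\eta}n\sum_{i=1}^n\frac{1-a_i}{x_i}\,y_iy_i^\top-V^{-1}.
\end{equation}

\textbf{Step I: An accurate minimizer has small $\bar a$.}
Move from $\hat K$ towards a symmetric matrix $K$. Minimality and the convexity of $R$ give
\[
\langle\nabla F(\hat K),K-\hat K\rangle+R(K)-R(\hat K)\ge0 .
\]
The choice $K=0$ yields
\begin{equation}\label{Ra}
R(\hat K)\le\xi\le\bar a .
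\end{equation}
Next, $\diag\hat K$ is an average of sign changes of $\hat K$, so $R(\diag\hat K)\le R(\hat K)$. The choice $K=\diag\hat K$, together with \eqref{grad2}, yields
\begin{align*}
-\xi\le\langle\nabla F(\hat K),\diag\hat K\rangle
&=\frac{1+\eta}n\sum_{i=1}^n(1-a_i)z_i-\chi+O(e)\\
&\le-\xi\chi+2|\bar z-\chi|+2\bar a\max_i|z_i-\chi|+Ce .
\end{align*}
Since $\chi-1\ge1/C$ and $\bar a\le\xi+\eta$, we obtain
\begin{equation}\label{aupper}
\bar a\le C(e+\eta)+o(n^{-1/2})\le\{C\kappa+o(1)\}\,r_\gamma .
\end{equation}

\textbf{Step II: Fitting noise lowers the loss.}
Let $H=-\beta W^\circ$, where the constant $0<\beta\le1/(8M^2)$ is small enough that $\|H\|_{\op}\le1/(4M)$. Put $K'=c(V+H)$. As $V\succeq I/(2M)$, we have $K'\succeq\hat K/2$. The first term of $F$ is concave, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence
\[
F(K')-F(\hat K)\le\langle c\nabla F(\hat K),H\rangle+4M^2\|H\|_F^2/p .
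\]
Using \eqref{grad2} and $|y_i^\top Hy_i|\le Mp\|H\|_{\op}$, we get
\[
\left|\langle c\nabla F(\hat K),H\rangle-\langle W,H\rangle/p\right|
\le C(e+\eta+\bar a)\|H\|_{\op}=o(m/n).
\]
Also $\langle W,H\rangle=-\beta\|W^\circ\|_F^2$. Lemma \ref{random} now gives
\begin{equation}\label{gain}
F(K')-F(\hat K)\le-\frac{m}{Cn}.
\end{equation}

\textbf{Step III: Shrinking the scale.}
For $0<s\le1$, dropping the nonpositive term proportional to $\eta$ gives
\begin{equation}\label{shrink}
F(sK')-F(K')\le\avg\log\frac{s^{-1}+q_i(K')}{1+q_i(K')}
\le\frac1{sn}\sum_{i=1}^n\frac1{1+q_i(K')}\le\frac{2\bar a}s .
\end{equation}
Each row of $H$ has at most $m$ nonzero entries, so $\|H\|_{L_\infty}\le\sqrt m\,\|H\|_{\op}\le Cm/\sqrt n$. Choose $L=Cm/\sqrt n$ with $L\ge1+3\theta^{-2}\|H\|_{L_\infty}$, and set $s=L^{-\gamma/(1+\gamma)}$. Then $sL\ge1$ and $(sL)^\gamma=1/s$. For $R\in\mathcal R_\gamma$, Lemma \ref{hull} gives $R(K'/L)\le R(\hat K)$. Therefore
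\begin{equation}\label{cost}
R(sK')\le(sL)^\gamma R(\hat K)\le\bar a/s .
\end{equation}

The same bound holds for an entrywise convex penalty with $\gamma=1$. Indeed, $s\to0$, so $2s\le1$ and $2s|H_{jk}|\le\theta/2$. Also $R(\hat K)\ge2\theta p\,\phi_1(c\theta/2)$. By convexity,
\[
R(sK')\le\frac{R(2s\hat K)+R(2scH)}2
\le\frac{R(\hat K)}2+\frac{2s\|H\|_1}\theta\,\phi_1(c\theta/2)
\le\Big(\frac12+\frac{s\|H\|_{L_\infty}}{\theta^2}\Big)R(\hat K)\le sL\,R(\hat K).
\]

Global minimality requires $F(sK')+R(sK')\ge F(\hat K)$. By \eqref{gain}--\eqref{cost}, this forces
\[
\bar a\ge\frac{sm}{Cn}\ge\frac{r_\gamma}C .
\]
For a small enough $\kappa$, this contradicts \eqref{aupper}.
\end{proof}

\subsection{Appendix B: Upper Bound Proofs}

The conditions of Theorem \ref{upper} are in force. Constants, including those in $\asymp$, may depend on $M,d,\alpha,\nu,\gamma$, but not on $A\ge1$. We use repeatedly that
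\begin{equation}\label{orders}
n\le p^2,\qquad \eta=o(\tau),\qquad \tau\le r_\gamma^+\le\sqrt\tau,\qquad \ell\sqrt\tau\to0 .
\end{equation}
Let $\mathcal V=\{V\succ0:\det V=\det\Omega\}$. For $V\in\mathcal V$ define
\[
x_i=\frac{y_i^\top Vy_i}p,\qquad D=\frac{\tr(\Sigma V)}p-1,\qquad
\delta=\frac{\|V-\Omega\|_1}p,\qquad \delta_+=\delta+\sqrt\tau .
\]
Let $x=y^\top Vy/p$ for an independent copy $y$ of $y_1$. Expectations involving $x$ are taken over $y$, with $V$ held fixed.

\begin{lemma}\label{pop}
For every $V\in\mathcal V$ we have $D\ge0$ and $\E x^{-p/2}=1$. Moreover,
\[
\E(x-1)^2\le C\Big(\frac Dp+D^2\Big),\qquad
\frac{\|(V-\Omega)_S\|_1}p\le C(\sqrt D+D),\qquad
\E\log x\ge\frac{\min(D,1)}C-2^{1-p/2}.
\]
\end{lemma}
\begin{proof}
Let $Q=\Sigma^{1/2}V\Sigma^{1/2}$, with eigenvalues $\mu_j$. Then $x=u^\top Qu$ and $\det Q=1$. So $x^{-p/2}$ is an angular Gaussian density with respect to the uniform law \citep{tyler}, and its mean is one.

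With $\varphi_j=\mu_j-1-\log\mu_j\ge0$, we have $pD=\sum_j\varphi_j$ and $|\mu_j-1|\le C(\sqrt{\varphi_j}+\varphi_j)$. Hence
\[
\sum_j(\mu_j-1)^2\le C(pD+p^2D^2),\qquad \sum_j|\mu_j-1|\le Cp(\sqrt D+D).
\]
The second moment bound follows from \eqref{cov} and $\E x=1+D$. The sign matrix $J$ of $(V-\Omega)_S$, extended by zero, has $\|J\|_{\op}\le d$. Thus
\[
\|(V-\Omega)_S\|_1=\langle\Omega^{1/2}J\Omega^{1/2},Q-I\rangle\le dM\sum_j|\mu_j-1| .
\]

Finally,
\[
\log x\ge x-1-(x-1)^2/x\ge x-1-2(x-1)^2-x^{-1}1\{x<1/2\}.
\]
The last term has mean at most $2^{1-p/2}$, because $\E x^{-p/2}=1$. So $\E\log x\ge D/2-2^{1-p/2}$ when $D\le D_0$, a small constant. If $D>D_0$, choose $s\in(0,1)$ with $\tr(Q^s)/p=1+D_0$. The function $g(s)=\E\log(u^\top Q^su)$ is convex and $g(0)=0$. Since $g(s)\ge D_0/2-2^{1-p/2}>0$, we have $g(1)\ge g(s)/s\ge g(s)$.
\end{proof}

From now on we condition on radii that satisfy the inequality in Assumption \ref{rad}. We relabel the observations so that $t_1\ge\dots\ge t_n$, which leaves the law of the $y_i$ unchanged.

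\begin{lemma}\label{emp}
With probability tending to one, the following hold for all monotone sequences $b\in[0,1]^n$ and all $V\in\mathcal V$.
\begin{enumerate}
\item[(a)] $\max_{i,j}y_{ij}^2\le C\ell$ and $\|n^{-1}\sum_ib_i(y_iy_i^\top-\Sigma)\|_\infty\le C(\tau\bar b^{1/2}+\tau^2)$.
\item[(b)] If $\delta\le n$, then $|n^{-1}\sum_ib_i\{f(x_i)-\E f(x)\}|\le C\tau\delta_+$ for $f(x)=\log\max(x,1/4)$ and for $f(x)=|x-1|$.
\item[(c)] If $\delta\le n$, then $n^{-1}\#\{i:x_i<1/4\}\le C(\tau\delta_+)^{4/3}$.
\item[(d)] If the eigenvalues of $V$ lie in $[p^{-5},p^5]$, then $n^{-1}\sum_i\log x_i\ge-Cp\ell/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A monotone $b$ is a combination of indicators of initial segments, or of final segments, of $\{1,\dots,n\}$. The coefficients are nonnegative and sum to at most one.

(a) The first bound is a sub-Gaussian union bound. By Bernstein's inequality, the sum of $y_iy_i^\top-\Sigma$ over every such segment of length $k$ has entries at most $C(\sqrt{k\ell}+\ell)$ in absolute value. Combining the segments by the Cauchy--Schwarz inequality gives the second bound.

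For (b) and (c) it suffices to prove the bounds on each set $\{\delta\le\varrho\}$, with $\varrho$ in place of $\delta_+$. Here $\varrho$ ranges over the $O(\ell)$ numbers $2^j\sqrt\tau\le2n$, $j\ge0$.

(b) Both functions are $4$-Lipschitz and vanish at one, and $x_i-1=\langle y_iy_i^\top,V-\Omega\rangle/p$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give, for $k\le n$,
\[
\E\exp\Big(\frac\tau\varrho\sup_{\delta\le\varrho}\Big|\sum_{i\le k}\{f(x_i)-\E f(x)\}\Big|\Big)
\le\E\exp\Big(16\tau\Big\|\sum_{i\le k}\sigma_iy_iy_i^\top\Big\|_\infty\Big)\le2p^2e^{C\ell}.
\]
The last step uses that the entries are subexponential and $\tau\to0$. By Markov's inequality, the supremum is at most $Cn\tau\varrho$ with probability at least $1-p^{-4}$. Take a union bound over all segments and all $\varrho$.

(c) Let $\mathbb P_n$ be the empirical law of the $y_i$ and $\mathbb P$ their common law. With probability tending to one, $\max_jn^{-1}\sum_iy_{ij}^8\le C$. This follows by truncating at the level in (a) and applying Bernstein's inequality, since $\ell^5=o(n)$.

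Fix $\varrho$ and let $s=\lceil(\varrho^4/\tau^2)^{1/3}\rceil$. Writing $y^{(j)}$ for the coordinates of $y$, let $\mathcal G$ be the set of functions
\[
g(y)=1+\frac\varrho s\sum_{l=1}^s\sigma_l\,y^{(j_l)}y^{(k_l)},\qquad \sigma_l\in\{-1,0,1\}.
\]
It has at most $(3p^2)^s$ elements. By Bernstein's inequality, with probability at least $1-p^{-1}$,
\[
\mathbb P_n\{g<3/8\}\le2\,\mathbb P\{g<3/8\}+Cs\tau^2\qquad\text{for all }g\in\mathcal G .
\]
Given $V$ with $\delta\le\varrho$, draw the $s$ terms of $g$ independently. Choose $(j,k)$ with probability $|V_{jk}-\omega_{jk}|/(p\varrho)$ and attach the sign of $V_{jk}-\omega_{jk}$; with the remaining probability take $\sigma_l=0$. For fixed $y$ with $y^\top\Omega y=p$, the mean of $g(y)$ is $x$. Its fourth central moment is at most $C\varrho^4s^{-2}$ times a weighted average of the numbers $(y^{(j)}y^{(k)})^4$, with weights that do not depend on $y$. Integrating in $y$ shows that some $g\in\mathcal G$ satisfies
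\[
(\mathbb P_n+\mathbb P)\{|g-x|>1/8\}\le C\varrho^4/s^2 .
\]
It follows that
\[
\mathbb P_n\{x<1/4\}\le2\,\mathbb P\{x<1/2\}+C\varrho^4/s^2+Cs\tau^2\le C(\tau\varrho)^{4/3}.
\]
Here we used $\varrho\ge\sqrt\tau$ and $\mathbb P\{x<1/2\}\le2^{-p/2}\le\tau^2$. Take a union bound over $\varrho$.

(d) For fixed $V$, Lemma \ref{pop} and Markov's inequality show that $\sum_i\log x_i<-2z/p$ has probability at most $e^{-z}$. The set of matrices in (d) contains a $p^{-8}$-net in operator norm with at most $e^{Cp^2\ell}$ points. Passing to a nearest net point changes each $\log x_i$ by at most $2p^{-3}$. Take $z$ to be a large multiple of $p^2\ell$.
\end{proof}

The next lemma is the witness argument of \citet{rwry}, with the diagonal included in the penalty.

\begin{lemma}\label{witness}
There is a constant $\lambda_0>0$ with the following property. Suppose that $V\succ0$ satisfies $V^{-1}=\Sigma+W'+\lambda Z$, where $Z\in\partial\|V\|_1$ and $W'$ are symmetric, $0<\lambda\le\lambda_0$ and $\|W'\|_\infty\le\alpha\lambda/8$. Then $V_{S^c}=0$ and $\|V-\Omega\|_\infty\le4M\lambda$.
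\end{lemma}
\begin{proof}
The function $K\mapsto\tr\{(\Sigma+W')K\}-\log\det K+\lambda\|K\|_1$ is strictly convex, and $V$ minimizes it. It is at least $\tr(V^{-1}K)-\log\det K$, so it also has a minimizer $\tilde V$ among matrices supported on $S$. This minimizer solves $(\tilde V^{-1}-\Sigma)_S=U$, where $\|U\|_\infty\le\lambda+\|W'\|_\infty$. By strict convexity, this equation has no other positive definite solution supported on $S$.

For small symmetric $\Delta$ supported on $S$, put $T(\Delta)=(\Omega+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma$. Since $\|\Delta\|_{\op}\le d\|\Delta\|_\infty$, we have $\|T(\Delta)\|_\infty\le C\|\Delta\|_\infty^2$. The equation reads $\Delta_S=(\Gamma_{SS})^{-1}\{T(\Delta)_S-U\}$. For small $\lambda_0$, its right side maps the ball $\|\Delta\|_\infty\le4M\lambda$ into itself. Brouwer's theorem and uniqueness place $\tilde V-\Omega$ in this ball. Assumption \ref{irr} then gives
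\[
\|(\tilde V^{-1}-\Sigma-W')_{S^c}\|_\infty\le(1-\alpha)\lambda+2\|W'\|_\infty+C\lambda^2<\lambda .
\]
So $\tilde V$ satisfies the unrestricted optimality conditions, and $\tilde V=V$.
\end{proof}

\subsubsection{Proof of Theorem \ref{upper}}
\begin{proof}
Work on the event of Lemma \ref{emp}, and write $R=R_{\gamma,\varepsilon}$. Let $\hat K=cV$ be a global minimizer, with $V\in\mathcal V$. Put
\[
N=\|V\|_1/p,\qquad N_0=\|\Omega\|_1/p\asymp1,\qquad B=cN=\|\hat K\|_1/p .
\]
Since $N\ge\tr(V)/p\ge(\det V)^{1/p}\ge1/M$, we have $\delta_+\le CN$. The first-order condition is
\begin{equation}\label{kkt}
\hat K^{-1}=\frac{1+\eta}n\sum_{i=1}^na_iX_iX_i^\top+\rho Z,\qquad Z\in\partial\|\hat K\|_1,\qquad\rho\ge0 .
\end{equation}
For finite $\gamma$, $\rho=\gamma\varepsilon^2(\varepsilon B)^{\gamma-1}$. For $\gamma=\infty$, $\rho=0$ unless $B=1/\varepsilon$. By \eqref{grad}, $\rho B=\xi\le1$. Considering the cases $\varepsilon B\ge1$ and $\varepsilon B<1$ shows that $\rho\le1$. Taking the trace in \eqref{kkt} and applying the arithmetic-geometric mean inequality gives
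\begin{equation}\label{cbelow}
\tr(\hat K^{-1})\le Cp,\qquad 1/c\le C .
\end{equation}
We will compare $\hat K$ with $K_0=c_0\Omega$, where $c_0=1/(\varepsilon N_0)$, so that $R(K_0)\le\varepsilon$. Define
\[
h(s)=\avg\log(1+s/t_i),\qquad\text{so that}\qquad h(0)=0,\quad\frac1{M+s}\le h'(s)\le M .
\]

\textbf{Step I: $B\le C/(A\tau)$.}
For $\gamma=\infty$ this is the constraint. Let $\gamma$ be finite. Then $\gamma R(\hat K)=\rho B\le1$, so $B\le\varepsilon^{-2}\le n$. Together with \eqref{cbelow} and $c\le MB$, this places the eigenvalues of $V$ in $[p^{-5},p^5]$. Let $F_*=n^{-1}\sum_i\log t_i-p^{-1}\log\det\Omega$. Lemma \ref{emp}(d) and Jensen's inequality give
\begin{align*}
F(\hat K)&\ge F_*+\avg\log x_i\ge F_*-Cp\ell/n,\\
F(K_0)&\le F_*+h(1/c_0)+\eta\log(1+c_0M)\le F_*+C\varepsilon+Cp\ell/n .
\end{align*}
Minimality and $R(\hat K)\le1$ now imply $\varepsilon(\varepsilon B)^\gamma\le C(\varepsilon+\Lambda)$. Since $(r_\gamma^+)^{1+1/\gamma}=\tau\Lambda^{1/\gamma}$,
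\[
B\le C\big(\varepsilon^{-1}+\Lambda^{1/\gamma}\varepsilon^{-1-1/\gamma}\big)\le C/(A\tau).
\]
For every $\gamma$ it follows that
\begin{equation}\label{v}
v:=\tau\delta_+\le C\tau N\le C/(Ac).
\end{equation}
In particular $v\le C$, $c\le C/v$ and $\delta\le n$.

\textbf{Step II: The loss at a fixed scale.}
Let $b_i=ct_i/(1+ct_i)$. This sequence is monotone, and $\bar b\ge1/(1+M/c)\ge1/C$ by Jensen's inequality. Define
\[
\Psi=\avg\log\frac{1+ct_ix_i}{1+ct_i}=\avg\log(1-b_i+b_ix_i),
\]
and let $f(x)=\log\max(x,1/4)$. If $x_i\ge1/4$, concavity shows that the $i$th term is at least $b_if(x_i)$. Otherwise it is at least $b_if(x_i)-\log(1+ct_i)$.

Let $\pi$ be the fraction of indices of the second kind. By Jensen's inequality, their extra contribution to $-\Psi$ is at most $\pi\log(1+cM/\pi)$, which increases with $\pi$. By Lemma \ref{emp}(c) and \eqref{v}, it is at most
\[
Cv^{4/3}\log(1+Cv^{-7/3})\le Cv .
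\]
Since $f\ge\log$, Lemmas \ref{pop} and \ref{emp}(b) give
\begin{equation}\label{psi}
\Psi\ge\min(D,1)/C-C\tau\delta_+ .
\end{equation}
Direct substitution in \eqref{loss} shows that, for every $c'>0$,
\begin{equation}\label{ident}
F(cV)-F(c'\Omega)=(1+\eta)\{\Psi+h(1/c)-h(1/c')\}-\eta\log(c'/c).
\end{equation}

\textbf{Step III: $1/B\le C\varepsilon$.}
Take $c'=c_0$ in \eqref{ident}. Minimality gives $\Psi+h(1/c)\le C\varepsilon+\eta c_0/c$. Here $\eta c_0=o(1)$ by \eqref{orders}, $h(1/c)\ge1/(Cc)$ by \eqref{cbelow}, and $\Psi\ge-C/(Ac)$ by \eqref{v} and \eqref{psi}. If $A_0$ is large, we obtain $1/c\le C\varepsilon$. Hence $1/B\le M/c\le C\varepsilon$.

\textbf{Step IV: The shape is close to $\Omega$.}
Take $c'=B/N_0$, so that $c'\Omega$ has the same penalty as $\hat K$. By the mean value theorem,
\[
h(1/c)-h(1/c')=h(N/B)-h(N_0/B)=\lambda(N-N_0),\qquad\lambda\asymp1/B .
\]
Steps I and III give $A\tau/C\le\lambda\le C\varepsilon$. Also $\eta\log(c'/c)=\eta\log(N/N_0)\le C\tau\delta$. For large $A_0$, \eqref{psi} and \eqref{ident} therefore yield
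\begin{equation}\label{basic}
\min(D,1)/C+\lambda(N-N_0)\le\lambda\delta/2+C\tau^{3/2}.
\end{equation}
Inserting $N-N_0\ge\delta-2N_0$ shows that $D=o(1)$. Lemma \ref{pop} then gives
\[
N-N_0\ge\delta-2\|(V-\Omega)_S\|_1/p\ge\delta-C\sqrt D .
\]
So \eqref{basic} implies $D/C+\lambda\delta/2\le C\lambda\sqrt D+C\tau^{3/2}$, and
\[
D\le C(\lambda^2+\tau^{3/2}),\qquad \delta\le C(\lambda+\sqrt\tau)=o(1/\ell).
\]
Thus $N\asymp1$ and $c\asymp B$. Lemma \ref{emp}(a) gives $\max_i|x_i-1|\le C\ell\delta=o(1)$. By Lemmas \ref{pop} and \ref{emp}(b), and since $\tau\ge1/p$,
\begin{equation}\label{xone}
\avg|x_i-1|\le C\big(\sqrt{D/p}+D+\tau\delta_+\big)\le C\lambda\big(p^{-1/4}+\lambda+\sqrt\tau\big)=o(\lambda/\ell).
\end{equation}

\textbf{Step V: Reduction to a graphical lasso.}
The weights $w_i=ct_ia_i$ satisfy $|w_i-b_i|=w_ib_i|x_i-1|\le2|x_i-1|$. The sequence $1-b_i$ is monotone, and its average is at most $M/c=o(1)$. By \eqref{xone} and Lemma \ref{emp}(a),
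\[
\Big\|\avg w_iy_iy_i^\top-\bar b\,\Sigma-W\Big\|_\infty=o(\lambda),\qquad\|W\|_\infty\le C\tau .
\]
Put $\beta=(1+\eta)\bar b=1+o(1)$. Multiplying \eqref{kkt} by $c/\beta$ gives
\begin{equation}\label{final}
(\beta V)^{-1}=\Sigma+W'+\lambda'Z,\qquad\|W'-W\|_\infty=o(\lambda),\qquad\lambda'=\frac{\rho c}\beta=\frac\xi{\beta N}.
\end{equation}
Since $1/2\le x_i\le2$, we have $1/(1+2cM)\le\bar a\le2M/c$. As $\eta=o(\tau)$, this gives $\xi\asymp\bar a\asymp1/B$. Hence $\rho>0$ and $\lambda'\asymp\lambda$.

For large $A_0$ we therefore have $\|W\|_\infty\le\alpha\lambda'/16$, and Lemma \ref{witness} applies to $\beta V$. It shows that $\hat K$ vanishes outside $S$ and that $\|\beta V-\Omega\|_{\op}\le4dM\lambda'\le C\varepsilon$.
\end{proof}

\subsubsection{Proof of Theorem \ref{graph}}
\begin{proof}
Sign recovery follows at once from Theorem \ref{upper}. Let $\gamma=\infty$, so that $\lambda'$ in \eqref{final} is of order $\tau$ for fixed $A$.

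Put $\zeta_i=u_i^\top\Sigma u_i-1$, which has mean zero. Then
\[
p\hat S-\Sigma-W=\avg\psi_i\,y_iy_i^\top,\qquad
\psi_i=\frac1{1+\zeta_i}-1=-\zeta_i+\frac{\zeta_i^2}{1+\zeta_i}.
\]
By \eqref{cov}, $|\E\zeta_iy_{ij}y_{ik}|\le C/p$. Also $\E\zeta_i^4\le C/p^2$ and $1+\zeta_i\ge1/M$. So each entry has mean $O(1/p)=o(\tau)$. With probability tending to one, all $|\zeta_i|\le p^{-1/4}$. Truncating the summands at this level changes their means by $O(pe^{-\sqrt p/C})$ and bounds their subexponential norms by $Cp^{-1/4}$. Bernstein's inequality gives $\|p\hat S-\Sigma-W\|_\infty=o_P(\tau)$.

Lemma \ref{witness} thus applies to both $V_1=\beta V$ and $V_2=\hat V_{SG}(\lambda')$. Both are supported on $S$ and have the signs of $\Omega$, so their subgradients agree on $S$. Subtracting their optimality conditions gives $\|(V_2^{-1}-V_1^{-1})_S\|_\infty=o_P(\tau)$. With $E=V_1-V_2$, we have
\[
V_2^{-1}-V_1^{-1}=V_2^{-1}EV_1^{-1},\qquad
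\|V_2^{-1}EV_1^{-1}-\Sigma E\Sigma\|_{\op}\le C\lambda'\|E\|_\infty .
\]
Applying $(\Gamma_{SS})^{-1}$ yields $\|E\|_\infty\le o_P(\tau)+C\lambda'\|E\|_\infty$. Hence $\|E\|_{\op}\le d\|E\|_\infty=o_P(\tau)$.
\end{proof}

\subsection{Appendix C: Proof of Theorem \ref{exist}}
\begin{proof}
(i) Let $I_j$ be the clique formed by $j$ and its earlier neighbours.

Suppose $n<n_G$. Then some $k\ge1$ satisfies $(p+\nu)\max(1-k/n,0)<p_k$. For each $j$ with $d_j\ge k$, choose a vector $v_j$ supported on $I_j$, with $j$th coordinate one, that is orthogonal to the first $\min(k,n)$ observations. The hypothesis on submatrices makes this possible. These $p_k$ vectors are linearly independent, and $K_s=I+s\sum_jv_jv_j^\top$ lies in $\mathcal K_G$. As $s\to\infty$,
\[
pF(K_s)\le\{(p+\nu)\max(1-k/n,0)-p_k\}\log s+O(1)\longrightarrow-\infty .
\]

Suppose $n>n_G$. Then $n>\max_jd_j$, and
\[
\beta_k:=(p+\nu)(1-k/n)-p_k>0\qquad\text{for }0\le k<n .
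\]
Let $K\in\mathcal K_G$. Cholesky elimination in the order $p,p-1,\dots,1$ creates no entries outside $G$. So $K=\sum_jv_jv_j^\top$, with $v_j$ supported on $I_j$, and $\det K\le\prod_j\|v_j\|_2^2$.

Let $l_1\le\dots\le l_n$ be the ordered values of $\log\{1+q_i(K)\}$, and put $l_0=0$. The $d_j+1$ observations with the smallest values form an invertible matrix on the coordinates $I_j$. Since $(X_i^\top v_j)^2\le p\,q_i(K)$, we get
\begin{equation}\label{chol}
\|v_j\|_2^2\le C_X\exp(l_{d_j+1}),
\end{equation}
where $C_X$ denotes constants that do not depend on $K$. Therefore
\[
pF(K)\ge\frac{p+\nu}n\sum_{i=1}^nl_i-\sum_{j=1}^pl_{d_j+1}-C_X
=\sum_{k=0}^{n-1}\beta_k(l_{k+1}-l_k)-C_X\ge l_n\min_k\beta_k-C_X .
\]
On a sublevel set of $F$, the number $l_n$ is bounded, and so is $\tr K$ by \eqref{chol}. Also $\det K\ge e^{-pF(K)}$ is bounded away from zero. The sublevel sets are thus compact in $\mathcal K_G$, and the minimum is attained.

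(ii) A connected graph contains a spanning tree. A tree has $p_1=p-1$ and $p_2=0$, so its threshold is $(p+\nu)/(1+\nu)$. Unboundedness on the tree implies unboundedness on $G$. The complete graph has $p_k=p-k$, so its threshold is $(p-1)(p+\nu)/(p-1+\nu)<p$. For $n\ge p$, the sublevel sets of $F$ on the whole positive definite cone are therefore compact, and so are their intersections with $\mathcal K_G$.
\end{proof}

\end{document}
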